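# When Stationary Policies Force a Coherent Risk Measure to Be Reward-based: a Sharp Tail Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Reward-based risk measures, such as the RCVaR and the Mean-RMAD, evaluate the reward received at a geometrically distributed time, and they can be optimized with stationary policies. We ask whether other coherent measures share this property. We consider law-invariant coherent measures of the whole reward sequence, assuming no discount factor, Bellman equation or time consistency. Suppose that the price of a unit loss on an event of time-weighted probability $p$ vanishes faster than every power of $1/\log(1/p)$, as it does for every measure that is finite on some $\mathcal L_q$, $q<\infty$. We prove that stationary policies then suffice in all finite Markov decision processes with random rewards if and only if the measure is reward-based, for one fixed discount factor. No single power is enough: for every $n$ we construct a coherent measure with price $O(\log^{-n}(1/p))$ that always has stationary optimal policies and is not reward-based.

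**Key-words:** reinforcement learning; risk-averse; coherent risk measure; reward-based measure; stationary policy; discounting

## 1. Introduction

In discounted reinforcement learning (RL), an agent that maximizes the expected return can ignore both its past and the current time. Most practical algorithms rely on this fact, since they search among stationary policies. Risk aversion can destroy it. For instance, the conditional value at risk (CVaR) of the return is optimized by adding a record of the accumulated reward to the state (Bäuerle and Ott, 2011).

Bisi et al. (2020) proposed to measure the risk of the per-step reward instead. Bonetti (2022) and Bonetti et al. (2023) combined this idea with the coherence axioms of Artzner et al. (1999), obtaining the RCVaR and the Mean-RMAD. These objectives need no state augmentation. However, they ignore the dependence between rewards at different times, and they penalize fluctuations even when nothing is random. One may therefore hope for a coherent objective that keeps stationary policies and lacks these two features.

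In this work we show that, under a mild tail condition, no such law-invariant objective exists. If stationary policies suffice in every finite decision process with random rewards, the measure must be reward-based. Exponential discounting and the occupancy measure are both conclusions of the theorem. The central difficulty is global: a measure might use different discount factors for different reward distributions. We show that this can really happen, but only if the price of an event of probability $p$ fails to vanish faster than some power of $1/\log(1/p)$. We construct examples for arbitrarily high powers.

Section 2 gives the background. Section 3 states the main results and a motivating example. Section 4 develops the characterization, and Section 5 constructs the measures that show its sharpness. Section 6 discusses earlier work. All proofs are in Appendix A.

## 2. Preliminaries

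**Mathematical Background.** We work on a standard atomless probability space $(\Omega,\mathbb P)$, with $\mathbb N=\{0,1,\dots\}$. A *stream* is a sequence $X=(X_t)_{t\in\mathbb N}$ of real random variables. It is *bounded* if one constant bounds all $|X_t|$. A random variable $R$ is identified with the stream $(R,R,\dots)$, and $e_t$ is the stream equal to one at time $t$ and zero elsewhere. We write $\langle Z,X\rangle=\sum_t\mathbb E[Z_tX_t]$. For $\gamma\in[0,1)$, $T_\gamma$ denotes an independent time with $\mathbb P(T_\gamma=t)=(1-\gamma)\gamma^t$, where $0^0=1$.

**Markov Decision Processes.** A *finite MDP* consists of finite state and action sets, an initial distribution $\mu$, and a finitely supported kernel $P(s',r|s,a)$ for the next state and the reward. Thus rewards may be random, and no discount factor is specified. Policies may be randomized and history-dependent. A *stationary* policy has the form $\pi(a|s)$. The reward stream of $\pi$ is $X^\pi$.

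**Risk-Measures.**

**Definition 2.1** (Coherent Risk-Measure). *A real function $\eta$ on bounded streams is a* law-invariant coherent risk-measure (LCRM) *if it depends only on the joint law of the stream and satisfies:*

- *Concavity;*
- *Monotonicity: $X\ge Y$ implies $\eta(X)\ge\eta(Y)$;*
- *Translation Equivariance: $\eta(X+a)=\eta(X)+a$ for $a\in\mathbb R$;*
- *Positive Homogeneity: $\eta(\lambda X)=\lambda\eta(X)$ for $\lambda>0$.*

The *price* of a measurable set $B\subseteq\Omega\times\mathbb N$ is $c(B)=-\eta(-\mathbf 1_B)$. It is the sure loss per step that is equivalent to a unit loss on $B$. Given positive weights $w_t$ with sum one, let $|B|_w=\sum_t w_t\mathbb P(B_t)$, where $B_t$ is the section of $B$ at time $t$.

**Definition 2.2** (Tail Order). *An LCRM has* tail order $\kappa$ *if, for some $w$ and $C$,*
$$c(B)\le C\log^{-\kappa}(e/|B|_w)\qquad\text{for all }B.$$
*It is* tame *if it has tail order $\kappa$ for every $\kappa>0$.*

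A real-valued coherent measure on $\mathcal L_q(\mathbb P\otimes w)$, $1\le q<\infty$, is continuous (Ruszczyński and Shapiro, 2006). It therefore satisfies $c(B)\le C|B|_w^{1/q}$ and is tame.

**Risk-Averse Reinforcement Learning.**

**Definition 2.3** (Return-based and Reward-based Measures). *Let $\mathrm f$ be a law-invariant coherent measure of scalar variables. The LCRM*
$$\eta(X)=\mathrm f\Big((1-\gamma)\sum_t\gamma^tX_t\Big),\qquad\gamma\in(0,1),$$
*is* return-based. *The LCRM $\eta(X)=\mathrm f(X_{T_\gamma})$, $\gamma\in[0,1)$, is* reward-based.

The law of $X^\pi_{T_\gamma}$ is the law of the reward under the discounted occupancy measure $d_{\mu,\pi}$. Up to normalization, this is the classification of Bonetti (2022). Taking $\mathrm f=\mathrm{CVaR}^\alpha$, the mean of the worst $\alpha$-fraction of outcomes, gives the RCVaR.

**Definition 2.4** (Stationary Sufficiency). *An LCRM is* stationary-sufficient *if, in every finite MDP, the supremum of $\eta(X^\pi)$ over stationary policies equals the supremum over all policies.*

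The stationary policy may randomize and may depend on $\mu$. It need not remain optimal if the problem is restarted at a later state.

## 3. Coherent Objectives with Stationary Optimal Policies

### 3.1. The Characterization and Its Threshold

Call a finite MDP *elementary* if its rewards vanish after a finite time and only one state offers a choice. This state has two actions and is visited at most once, at time 0 or 1.

**Theorem 3.1** (Characterization). *For a tame LCRM $\eta$, the following are equivalent:*

1. *$\eta$ is stationary-sufficient.*
2. *In every elementary MDP, no deterministic time-dependent policy exceeds the supremum over stationary policies.*
3. *$\eta(X)=\mathrm f(X_{T_\gamma})$ for some $\gamma\in[0,1)$ and some law-invariant coherent $\mathrm f$.*

*In this case $\gamma$ and $\mathrm f$ are unique.*

**Theorem 3.2** (Sharpness). *For every integer $n\ge3$ there is an LCRM $\eta_n$ of tail order $n$ that has a deterministic stationary optimal policy in every finite MDP and is not reward-based for any discount factor.*

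Theorem 3.1 shows that aversion to deterministic fluctuations is unavoidable in the tame class.

**Corollary 3.1.** *Let $\eta$ be a tame, stationary-sufficient LCRM. Suppose that, for some $\beta\in(0,1)$, $\eta(x)=(1-\beta)\sum_t\beta^tx_t$ on deterministic streams. Then $\eta$ is the normalized expected return with discount $\beta$.*

Bonetti (2022, Proposition 3.1) proved that the RCVaR is a lower bound on the CVaR of the normalized return. This property singles it out.

**Corollary 3.2.** *Let $\alpha,\beta\in(0,1)$, and let $\eta$ be a tame, stationary-sufficient LCRM. Suppose that $\eta(X)\le\mathrm{CVaR}^\alpha((1-\beta)\sum_t\beta^tX_t)$, with equality on streams that are constant in time. Then $\eta$ is the RCVaR with level $\alpha$ and discount $\beta$.*

| Coherent measure | Tame | Stationary-sufficient | Reward-based |
|---|---|---|---|
| RCVaR; Mean-RMAD, $0\le\lambda\le\frac12$ | ✓ | ✓ | ✓ |
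| Return-based, $\mathrm f\ne\mathbb E$ finite on some $\mathcal L_q$, $q<\infty$ | ✓ | X | X |
| $(1-\gamma)\sum_t\gamma^t\mathrm{CVaR}^\alpha(X_t)$, $\alpha,\gamma\in(0,1)$ | ✓ | X | X |
| $\eta_n$ | X | ✓ | X |

Table 1: Properties of some coherent objectives. The two middle rows follow from Corollary 3.1.

### 3.2. Combining Discount Factors: a Motivating Example

Let $\bar J_\beta(X)=\mathbb E[X_{T_\beta}]$. An agent reaches a decision state at time 0 or 1, with equal probability. There it may invest, paying $1$ immediately and receiving $5/2$ one step later. All other rewards are zero. If it invests with probability $q_t$ when it arrives at time $t$, then
$$\tfrac12(\bar J_{1/4}+\bar J_{3/4})=(3q_1-2q_0)/128.$$
The optimum is $3/128$, whereas stationary policies obtain at most $1/128$. Averaging two discounts preserves coherence but loses stationarity, a phenomenon studied by Pitis (2023).

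The objective $\max(\bar J_{1/4},\bar J_{3/4})$ does have stationary optimal policies, but it is not concave. The question is whether a measure can choose its discount according to the stream and still be concave. Our two theorems say that this depends on how it prices very rare losses.

## 4. Tame Risk-Measures

Throughout this section, $\eta$ is a tame LCRM satisfying condition 2 of Theorem 3.1.

### 4.1. Worst-Case Weights

Let $\mathcal E$ be the vector space of streams for which, for some $C,b>0$,
$$\sup_t\mathbb P(|X_t|>x)\le Ce^{-b\sqrt x}\qquad\text{for all }x\ge0.\tag{1}$$
Let $\mathcal D$ be the set of $Z$ with $\sum_t\mathbb E|Z_t|<\infty$ and $\langle Z,Y\rangle\ge\eta(Y)$ for every bounded $Y$. Put $\|X\|=\sup_{Z\in\mathcal D}\langle Z,|X|\rangle$.

**Lemma 4.1** (Dual Representation). *The set $\mathcal D$ is convex and weakly compact. Its elements satisfy $Z\ge0$ and $\langle Z,1\rangle=1$. The formula*
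$$\eta(X)=\min_{Z\in\mathcal D}\langle Z,X\rangle$$
*holds for bounded streams and extends $\eta$ law-invariantly to $\mathcal E$. For $X\in\mathcal E$, the map $Z\mapsto\langle Z,X\rangle$ is weakly continuous on $\mathcal D$. If streams $X^k$ satisfy (1) with common constants and each coordinate tends to zero in probability, then $\|X^k\|\to0$.*

In particular, $|\eta(X)-\eta(Y)|\le\|X-Y\|$. We call a minimizer a *worst-case weight* of $X$.

We study these weights after adding heavy-tailed noise. Let $\nu$ have density proportional to $\exp(-(1+x^2)^{1/4})$. By law invariance we may take $\Omega=[0,1]\times\mathbb R^{\mathbb N}$, with independent coordinates $\omega$, uniform, and $W_0,W_1,\dots$, each of law $\nu$. A stream is *regular* if
$$X=\xi(\omega)+\varepsilon W,$$
where $\varepsilon>0$ and $\xi$ is bounded and vanishes after a finite time.

Write $\nu_\varepsilon$ for the law of $\varepsilon W_0$, and $\Gamma=\nu_\varepsilon^{\otimes\mathbb N}$. The log-density of $\nu_\varepsilon$ is Lipschitz, so the law $\Lambda$ of a regular stream satisfies
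$$C^{-1}\Gamma\le\Lambda\le C\Gamma\tag{2}$$
for some $C$.

**Lemma 4.2** (Concave Potentials). *Let $Z$ be a worst-case weight of a regular stream $X$.*

- (a) *$Z=z(X)$ for a measurable $z\ge0$.*
- (b) *For all large $N$, the field $z^N=\mathbb E_\Gamma[(z_t)_{t<N}\mid x_0,\dots,x_{N-1}]$ is almost everywhere the gradient of a concave function $U_N:\mathbb R^N\to\mathbb R$.*
- (c) *If $X'$ has the law of $X$ and $Y\in\mathcal E$, with any joint law, then $\eta(Y)\le\langle z(X'),Y\rangle$. In particular, $z(X')$ is a worst-case weight of $X'$.*

### 4.2. From a Local to a Global Discount Factor

**Lemma 4.3** (Local Discount). *Each regular stream $X$ has a unique $\gamma(X)\in[0,1)$, depending only on its law, such that every worst-case weight has the form*
$$Z_t=\gamma(X)^t\psi(X_t),\qquad\psi\ge0,\quad0<\int\psi\,d\nu_\varepsilon<\infty.$$

So far only tail order 3 is used, so Lemma 4.3 also applies to the measures of Theorem 3.2. The next lemma is the only step that needs tameness in full.

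**Lemma 4.4** (Rigidity of the Discount). *All regular streams have the same local discount $\gamma$.*

The idea is to compare a sure late loss with a rare early loss. Near $X$, a delay of $n$ steps is equivalent to multiplying the probability by about $\gamma(X)^n$. Two different local discounts would force early losses of probabilities $\beta^n$ and $\tilde\beta^n$, with $\beta<\tilde\beta$, to have comparable prices for all $n$. Iterating this comparison contradicts tameness.

**Lemma 4.5** (Integration). *Let $\xi,\xi'$ be bounded streams that vanish after a finite time. If $\xi_{T_\gamma}$ and $\xi'_{T_\gamma}$ have the same law, then $\eta(\xi)=\eta(\xi')$.*

## 5. Risk-Measures with an Optimized Discount

The entropic value at risk (Ahmadi-Javid, 2012) is obtained from an exponential loss by optimizing over a scale. Since $(\theta,x)\mapsto e^{-\theta t}e^x$ is jointly convex, one can try to optimize over the discount rate $\theta$ as well. We show that this also works for much flatter losses, if the rate is parametrized suitably.

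Fix $n\ge3$, put $L=2n^2$, and define
$$\chi(u)=u+L(u_+/L)^n,\qquad\ell(x)=\exp(\chi^{-1}(x)),$$
$$\theta(\sigma)=1+\sigma-9n\sigma^2,\qquad\gamma_\sigma=e^{-\theta(\sigma)}.$$
The loss $\ell$ is increasing and equals $e^x$ for $x\le0$. Its logarithm grows like $x^{1/n}$.

**Lemma 5.1** (Convex Acceptance Set). *There are $A>0$ and $s\in(0,1/(36n)]$ such that the following set of bounded streams is convex:*
$$\mathcal K=\Big\{X:\ \mathbb E\,\ell(-X_{T_{\gamma_\sigma}})\le\tfrac12-A\sigma^2\ \text{ for some }|\sigma|\le s\Big\}.$$

The measure of Theorem 3.2 is
$$\eta_n(X)=\sup\{m\in\mathbb R:\ \lambda(X-m)\in\mathcal K\text{ for some }\lambda>0\}.\tag{3}$$
For fixed $(m,\lambda,\sigma)$, finding an acceptable policy is a risk-neutral problem with reward $-\ell(\lambda(m-r))$ and discount $\gamma_\sigma$. This resembles the decomposition of the RCVaR in Bonetti (2022), except that the outer problem now also chooses the discount factor.

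## 6. Related work

Reward-based objectives were developed by Bisi et al. (2020), Zhang et al. (2020), Bonetti (2022) and Bonetti et al. (2023). Their stationary sufficiency follows from the classical theory of occupancy measures (Altman, 1999). Our contribution is the converse for tame coherent measures, together with its threshold.

The closest characterizations assume a recursive principle. Kupper and Schachermayer (2009) study law-invariant time-consistent measures. Marthe et al. (2023) show that the continuous functionals of the return that dynamic programming can optimize are equivalent to linear or exponential utilities. Benyamine et al. (2026) obtain a related restriction for risk over an uncertain transition kernel, and ask how it relates to the existence of stationary optimal policies. Definition 2.4 requires no recursion, and it admits a measure for every scalar $\mathrm f$. Nested measures (Ruszczyński, 2010) depend on the information structure as well as on the law of the rewards, so they lie outside our setting.

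Discounting has been derived from stationarity axioms on preferences by Koopmans (1960), and under expected utility by Epstein (1983), Pitis (2019) and Bowling et al. (2023). The first step of Lemma 4.3 recovers Epstein's recursion for local utilities, in the spirit of Machina (1982). Lemma 4.2 is an optimal transport argument in the manner of Brenier (1991), and Lemma 4.5 uses the flow method of Moser (1965). Hau et al. (2023) exchange the optimization over the scale with that over policies for the entropic value at risk, as we do for (3).

## 7. Conclusions

Among tame law-invariant coherent measures, the reward-based ones are exactly those for which stationary policies always suffice. Within this class, a designer chooses only a discount factor and a scalar risk measure. Sensitivity to the dependence between rewards at different times requires giving up stationary policies.

No fixed tail order gives the same conclusion, since the measures $\eta_n$ adapt their discount to the stream. We have not classified the stationary-sufficient measures that are not tame. This remains open, as does the practical value of optimizing the discount.

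## A. Proofs

### A.1. Proof of Lemma 4.1 (Dual Representation)

Take $w$ from tail order 3. A coherent measure on $\mathcal L_\infty(\mathbb P\otimes w)$ is the minimum of the continuous linear functionals that dominate it, and these are finitely additive probabilities (Delbaen, 2002). Each gives $B$ mass at most $c(B)$, which tends to zero with $|B|_w$. They are therefore countably additive, with uniformly integrable densities. Since $\mathcal D$ is closed and convex, it is weakly compact by the Dunford–Pettis theorem.

For $X\in\mathcal E$,
$$\|X\|\le\int_0^\infty c(\{|X|>x\})\,dx\le C\int_0^\infty\log^{-3}\big(e/|\{|X|>x\}|_w\big)\,dx.$$
By (1), the last integrand is $O((1+x)^{-3/2})$. Hence $\|X\|<\infty$, and the final claim of the lemma follows by dominated convergence.

In particular, $X$ is the limit in $\|\cdot\|$ of its truncations to $[-k,k]$. This gives law invariance. It also shows that $\langle\cdot,X\rangle$ is a uniform limit of weakly continuous functions on $\mathcal D$, so it is weakly continuous and attains its minimum. ■

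### A.2. Proof of Lemma 4.2 (Concave Potentials)

Let $\xi_t=0$ for $t\ge N$. Put $\mathcal F_N=\sigma(\omega,W_0,\dots,W_{N-1})$ and $Z^N=\mathbb E[Z_{<N}|\mathcal F_N]$. If $Y$ is $\mathcal F_N$-measurable and has the law of $X_{<N}$, then $(Y,X_{\ge N})$ has the law of $X$. Consequently,
$$\mathbb E[Z^N\cdot(Y-X_{<N})]\ge0.\tag{4}$$

Every finite cycle of points $(x^i,\zeta^i)$ in the support of $(X_{<N},Z^N)$ satisfies $\sum_i\zeta^i\cdot(x^{i+1}-x^i)\ge0$. Otherwise, choose disjoint events $E_i\in\mathcal F_N$ of equal positive probability on which the pair is close to $(x^i,\zeta^i)$. Give $Y$ on $E_i$ the law that $X_{<N}$ has on $E_{i+1}$, and set $Y=X_{<N}$ elsewhere. This contradicts (4).

A set with this cyclic property lies in the graph of the superdifferential of a proper concave function $U_N$ (Rockafellar, 1970, Theorem 24.8). Since $X_{<N}$ has a positive density, the domain of $U_N$ is dense and convex, so it is $\mathbb R^N$. Concave functions are differentiable almost everywhere, hence $Z^N=\nabla U_N(X_{<N})$.

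Martingale convergence as $N\to\infty$ gives (a). Independence of $X_{\ge N}$ from $\mathcal F_N$ then gives (b).

Finally, the conditional law of $\omega$ given $X$ has a density, so it is atomless. Any joint law with first marginal $\Lambda$ can thus be realized as $(X,Y)$ on $\Omega$. Part (c) follows from $Z\in\mathcal D$. ■

### A.3. Proof of Lemma 4.3 (Local Discount)

Let $z$ be as in Lemma 4.2. By (2), $0<\sum_t\int z_t\,d\Gamma<\infty$.

**Step 1: a recursion for $z$.** A *test field* is a map $\varphi\in C_c^\infty(\mathbb R^N;\mathbb R^N)$, for some $N$, applied to the first $N$ terms of a sequence and extended by zeros. Fix $H\subseteq\mathbb R$ with $\nu_\varepsilon(H)>0$, and let $\nu_H=\nu_\varepsilon(\cdot|H)$. Define
$$I(\varphi)=\int\sum_tz_t(y)\varphi_t(y)\,d\Gamma(y),$$
$$I_H(\varphi)=\iint\sum_tz_{t+1}(h,y)\varphi_t(y)\,d\nu_H(h)\,d\Gamma(y).$$

We claim that $I(\varphi)<0<I_H(\varphi)$ is impossible. Suppose it holds. For small $r>0$, the map $Sy=y+r\varphi(y)$ is invertible. The image $\Gamma'$ of $\Gamma$ under $S$ has a density with respect to $\Gamma$ that tends uniformly to one as $r\to0$. A change of variables therefore gives
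$$I_H^r:=\iint\sum_tz_{t+1}(h,Sy)\varphi_t(y)\,d\nu_H\,d\Gamma\longrightarrow I_H(\varphi).$$
Fix $r$ with $I_H^r>0$. By (2), for small $\alpha>0$ there is a probability $\Lambda_0$ such that
$$\Lambda=(1-2\alpha)\Lambda_0+\alpha\Gamma+\alpha\,\nu_H\otimes\Gamma'.$$

Consider the following decision problem:

- With probability $1-2\alpha$, the stream is drawn from $\Lambda_0$.
- With probability $\alpha$, the agent starts in the decision state.
- With probability $\alpha$, it receives a reward $h\sim\nu_H$ and then enters the decision state.

In that state, the first action draws the current and all later rewards from $\Gamma$. The second draws them from $\Gamma'$. Choosing the first action at time 0 and the second at time 1 produces the law $\Lambda$.

Let $Y^q$ be the stream of the stationary policy that chooses the second action with probability $q$. We couple it with $X\sim\Lambda$. In the second branch, replace $y$ by $Sy$ with probability $q$. In the third, replace $(h,Sy)$ by $(h,y)$ with probability $1-q$. Lemma 4.2(c) gives
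$$\eta(Y^q)-\eta(X)\le\alpha r\big[qI(\varphi)-(1-q)I_H^r\big].$$
The right side is bounded above by a negative constant, uniformly in $q\in[0,1]$.

Now round every reward toward zero to a multiple of $1/k$ in $[-k,k]$. In each sequence drawn from $\Lambda_0$, $\Gamma$ or $\Gamma'$, replace all but the first $k$ terms by zero. The result is an elementary MDP, whose other states store the rewards still to be paid. By Lemma 4.1, applied along any sequence $q_k$, the values of the policies above converge uniformly in $q$. For large $k$ this contradicts condition 2, proving the claim.

Test fields determine integrable fields, so $I\ne0$. If $I(\varphi)=0$ and $I_H(\varphi)\ne0$, a change of sign and a small perturbation of $\varphi$ would contradict the claim. Hence $I_H$ is a multiple of $I$. Thus, for a constant $b_H$ independent of $t$,
$$\int_Hz_{t+1}(h,y)\,d\nu_\varepsilon(h)=b_Hz_t(y)\qquad\text{for almost every }y.$$
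Summing over $t$ and integrating in $y$ shows that $b_H=\int_Hb\,d\nu_\varepsilon$, where
$$b(h)=\frac{\sum_t\int z_{t+1}(h,y)\,d\Gamma(y)}{\sum_t\int z_t\,d\Gamma}$$
is nonnegative and $\nu_\varepsilon$-integrable. Since $H$ is arbitrary,
$$z_{t+1}(h,y)=b(h)z_t(y)\qquad\text{almost everywhere.}\tag{5}$$

**Step 2: $b$ is constant.** Take $N$ large enough that $U_N$ is not constant. By (5), for almost every $h$, the function $U_{N+1}(h,\cdot)-b(h)U_N$ has zero gradient almost everywhere. It is locally Lipschitz, so
$$U_{N+1}(h,y)=u_N(h)+b(h)U_N(y)\tag{6}$$
for some $u_N(h)$. Evaluating (6) at two points where $U_N$ differs shows that $b$ and $u_N$ have continuous versions. With these versions, (6) holds everywhere.

A nonconstant concave function is unbounded below, so choose $y^j$ with $U_N(y^j)\to-\infty$. Applying (6) twice,
$$b(h)b(h')=\lim_j\frac{U_{N+2}(h,h',y^j)}{U_N(y^j)}.$$
The right side is a limit of convex functions of $(h,h')$. Convexity between $(h,h')$ and $(h',h)$ yields
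$$b\big(\tfrac{h+h'}2\big)^2\le b(h)b(h').$$
Therefore either $b\equiv0$ or $\log b$ is convex. A nonconstant convex function grows at least linearly in one direction. Since $\nu_\varepsilon$ has no exponential moment in either direction, integrability forces $b$ to be a constant $\gamma\ge0$.

By (6), $z_0^{N+1}$ now depends only on $x_0$. Letting $N\to\infty$ gives $z_0=\psi(x_0)$, and (5) gives $z_t=\gamma^t\psi(x_t)$. Since $\sum_t\int z_t\,d\Gamma$ is positive and finite, we have $\gamma<1$ and $0<\int\psi\,d\nu_\varepsilon<\infty$.

**Step 3: uniqueness.** Suppose two worst-case weights have parameters $(\gamma_i,\psi_i)$, and put $a_i=\int\psi_i\,d\nu_\varepsilon>0$. Their average is also a worst-case weight, so $a_1\gamma_1^t+a_2\gamma_2^t$ is a geometric sequence. Its first three terms give $a_1a_2(\gamma_1-\gamma_2)^2=0$. Dependence on the law alone follows from Lemma 4.2(c). ■

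### A.4. Proof of Lemma 4.4 (Rigidity of the Discount)

Suppose that regular streams $X^1,X^2$ satisfy
$$\gamma(X^1)<\beta<\tilde\beta<\gamma(X^2).$$
Local discounts depend only on laws. We may therefore assume that, for each $m\in(0,1]$, there is an $\omega$-measurable event $E$ of probability $m$ independent of both streams. Define
$$p(m)=\|\mathbf 1_Ee_2\|=c(E\times\{2\}).$$
This function is nondecreasing. It is positive, because a worst-case weight of $X^2$ gives positive mass to $E\times\{2\}$.

**Step 1: adding a loss.** Let $X$ be either stream. For $n\ge1$ and $\delta>0$, put $V=\mathbf 1_Ee_2+e_{n+2}$. Choose $Z\in\mathcal D$ minimizing
$$\langle Z,X\rangle-\delta\log\langle Z,V\rangle.$$
A finite minimum exists by Lemma 4.1 and $\|V\|>0$. Comparison with the other elements of $\mathcal D$ gives
$$\|V\|\le e^{2\|X\|/\delta}\langle Z,V\rangle.\tag{7}$$

Put $a=\delta/\langle Z,V\rangle$. First-order optimality says that $\langle Z'-Z,X-aV\rangle\ge0$ for all $Z'\in\mathcal D$. Thus $Z$ is a worst-case weight of the regular stream $Y=X-aV$. By Lemma 4.3, $Z_t=g^t\psi(Y_t)$ with $g=\gamma(Y)$, and $g>0$ because $\langle Z,V\rangle>0$. Moreover,
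$$\langle Z,X\rangle=\eta(Y)+\delta\le\eta(X)+\delta.\tag{8}$$

**Step 2: $g\to\gamma(X)$ as $\delta\to0$, uniformly in $m$ and $n$.** For $t=0,1$, let $\phi_t$ be the density of $\nu_\varepsilon$ with respect to the law of $X_t$, evaluated at $X_t$. It is bounded by (2). Since $Y_0=X_0$ and $Y_1=X_1$,
$$g=\mathbb E[Z_1\phi_1]\big/\mathbb E[Z_0\phi_0].$$
Take any sequence of parameters $(m,n,\delta)$ with $\delta\to0$. A subsequence of the weights converges weakly. By (8), its limit is a worst-case weight of $X$. By Lemma 4.3, the limiting denominator is positive and the limiting ratio is $\gamma(X)$. This proves the assertion.

Fix $\delta$ such that, for all $m$ and $n$, we have $g\le\beta$ when $X=X^1$, and $g\ge\tilde\beta$ when $X=X^2$.

**Step 3: comparing prices.** By independence of $E$ and by (2),
$$\frac{\langle Z,e_{n+2}\rangle}{\langle Z,\mathbf 1_Ee_2\rangle}=\frac{g^n}{m}\,\frac{\mathbb E\psi(X_{n+2}-a)}{\mathbb E\psi(X_2-a)}\in\frac{g^n}{m}\,[C^{-2},C^2].$$
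For $X=X^1$ and $m=\beta^n$, this ratio is at most $C^2$. Hence (7) gives, with $M$ independent of $n$,
$$\|e_{n+2}\|\le\|V\|\le M\langle Z,\mathbf 1_Ee_2\rangle\le Mp(\beta^n).$$
For $X=X^2$ and $m=\tilde\beta^n$, the ratio is at least $C^{-2}$. After enlarging $M$,
$$p(\tilde\beta^n)\le\|V\|\le M\langle Z,e_{n+2}\rangle\le M\|e_{n+2}\|.$$
Together,
$$p(\tilde\beta^n)\le M^2p(\beta^n)\qquad\text{for all }n\ge1.\tag{9}$$

**Step 4: iteration.** Let $r=\log\beta/\log\tilde\beta>1$ and choose $r'\in(1,r)$. Starting from a large $n_0$, the integers $n_{k+1}=\lfloor rn_k\rfloor$ satisfy $n_k\ge(r')^k$ and $\beta^{n_k}\le\tilde\beta^{n_{k+1}}$. By (9) and tail order $\kappa$,
$$0<p(\tilde\beta^{n_0})\le M^{2k}p(\tilde\beta^{n_k})\le C_\kappa\big(M^2/(r')^\kappa\big)^k.$$
Neither $M$ nor $r'$ depends on $\kappa$. Choosing $\kappa$ large and letting $k\to\infty$ gives a contradiction. ■

### A.5. Proof of Lemma 4.5 (Integration)

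Realize $\xi,\xi'$ as functions of $\omega$, vanishing from time $N$ on, and regard them as vectors in $\mathbb R^N$. Let $\Delta=\xi'-\xi$, and let $k$ be the density of $\nu_\varepsilon^{\otimes N}$. For $s\in[0,1]$, define
$$p_s(x)=(1-s)\mathbb E\,k(x-\xi)+s\,\mathbb E\,k(x-\xi'),$$
$$j(x)=\int_0^1\mathbb E[\Delta\,k(x-\xi-r\Delta)]\,dr.$$
Then $\partial_sp_s+\operatorname{div}j=0$.

Since $\log k$ is Lipschitz and $\xi,\xi'$ are bounded, the smooth field $v_s=j/p_s$ and its spatial derivative are bounded. Its flow $\Phi_s$ therefore carries $p_0$ to $p_s$. Put $X=\xi+\varepsilon W$ and $X(s)=(\Phi_s(X_{<N}),X_{\ge N})$.

Each $X(s)$ has the law of a regular stream. By Lemmas 4.2–4.4, it has a worst-case weight $Z_t=\gamma^t\psi(X_t(s))$, where $\psi$ may depend on $s$. The function $F(s)=\eta(X(s))$ is Lipschitz and satisfies
$$F(s')-F(s)\le\langle Z,X(s')-X(s)\rangle.$$
At every interior point of differentiability, it follows that
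$$F'(s)=\sum_{t<N}\gamma^t\int\psi(x_t)j_t(x)\,dx.$$

The function $\bar\psi(x)=\int\psi(x+y)\,d\nu_\varepsilon(y)$ is locally bounded. With $u(x)=\int_0^x\bar\psi$, the definition of $j$ gives
$$F'(s)=\sum_{t<N}\gamma^t\,\mathbb E[u(\xi'_t)-u(\xi_t)]=\frac{\mathbb E\,u(\xi'_{T_\gamma})-\mathbb E\,u(\xi_{T_\gamma})}{1-\gamma}=0.$$
Hence $\eta(\xi+\varepsilon W)=\eta(\xi'+\varepsilon W)$. Let $\varepsilon\to0$. ■

### A.6. Proof of Theorem 3.1 (Characterization)

Condition 1 immediately implies condition 2.

Assume condition 2, take $\gamma$ from Lemma 4.4, and define $\mathrm f(R)=\eta(R,R,\dots)$. This is a law-invariant coherent measure. Given a bounded stream $X$, let $R_N$ have the law of $X_{T_\gamma}$ conditional on $T_\gamma<N$. The streams $(X_t\mathbf 1_{t<N})_t$ and $(R_N\mathbf 1_{t<N})_t$ have the same law at time $T_\gamma$. By Lemma 4.5 they have the same value.

The law of $R_N$ converges in total variation to that of $X_{T_\gamma}$, so the $R_N$ can be realized to converge in probability. Lemma 4.1 gives $\eta(X)=\mathrm f(X_{T_\gamma})$, which is condition 3.

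Assume condition 3. In a finite MDP, the discounted state-action occupancy measure of any policy is also that of a stationary policy (Altman, 1999, Chapter 3; for $\gamma=0$, copy the first decision rule). This measure determines the law of $X^\pi_{T_\gamma}$, so condition 1 holds.

For uniqueness, $\mathrm f$ is determined by streams that are constant in time. Let $\Pi(p)=c(E\times\mathbb N)$ for $\mathbb P(E)=p$. If $\gamma'<\gamma$ both represent $\eta$, the sets $E\times\{t\ge1\}$ give $\Pi(p\gamma)=\Pi(p\gamma')$ for all $p\in[0,1]$. Thus $\Pi(\gamma)=\Pi(\gamma(\gamma'/\gamma)^k)\to0$. But subadditivity of the price gives $\Pi(\gamma)\ge1/\lceil1/\gamma\rceil$, a contradiction. ■

### A.7. Proofs of Corollaries 3.1 and 3.2

In both cases, Theorem 3.1 gives $\eta(X)=\mathrm f(X_{T_\gamma})$.

For Corollary 3.1, the streams $\pm e_0$ give $\mathrm f(\pm\mathbf 1_E)=\pm(1-\beta)$ whenever $\mathbb P(E)=1-\gamma$. This excludes $\gamma=0$. For $Z\in\mathcal D$ and $S=\sum_tZ_t$, it follows that $\mathbb E[S\mathbf 1_E]=1-\beta$ for every such $E$. Comparing an event on which $S$ is largest with one on which it is smallest shows that $S$ is constant. Hence $S=1$, $\gamma=\beta$ and $\mathrm f=\mathbb E$.

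For Corollary 3.2, streams that are constant in time give $\mathrm f=\mathrm{CVaR}^\alpha$. Apply the assumed inequality to $-\mathbf 1_Ee_t$ with $\mathbb P(E)=\alpha$. It gives $(1-\gamma)\gamma^t\ge(1-\beta)\beta^t$ for all $t$. Both sides sum to one, so $\gamma=\beta$. ■

### A.8. Proof of Lemma 5.1 (Convex Acceptance Set)

The function $\chi$ is an increasing $C^2$ bijection. Put $q=\chi''/\chi'$. Direct differentiation gives
$$0\le q(u)\le n^2/L=\tfrac12,\qquad q(u)\le n/u\quad\text{for }u>0.$$
At $x=\chi(u)$ we have $\ell=e^u$, $\ell'=e^u/\chi'$ and $\ell''=e^u(1-q)/(\chi')^2>0$.

Consider $F_t(\sigma,x)=e^{-t\theta(\sigma)}\ell(x)$ for $|\sigma|\le1/(36n)$. On this interval, $\theta\ge\frac12$ and $|\theta'|\le\frac32$. The Schur complement of $\partial_{xx}F_t$ in the Hessian is
$$\partial_{\sigma\sigma}F_t-\frac{(\partial_{\sigma x}F_t)^2}{\partial_{xx}F_t}=e^{u-t\theta}\Big[18nt-t^2(\theta')^2\frac q{1-q}\Big].$$
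It vanishes for $t=0$. For $t\ge1$ there are two cases:

- If $u\ge t/4$, then $q/(1-q)\le8n/t$, so the expression is nonnegative.
- If $u<t/4$, then $q/(1-q)\le1$ and $u-t\theta\le-t/4$, so the expression is at least $-\epsilon_t$, where $\epsilon_t=3t^2e^{-t/4}$.

Thus $F_t+\epsilon_t\sigma^2/2$ is jointly convex, and $D=\sum_t\epsilon_t<\infty$.

Let $K(\sigma)=(\frac12-A\sigma^2)/(1-\gamma_\sigma)$. Choose $A$ so large that $K''(0)<-D$. Then choose $s\le1/(36n)$ so small that $K''\le-D$ on $[-s,s]$. The function
$$(\sigma,X)\mapsto\sum_t\mathbb E\,F_t(\sigma,-X_t)-K(\sigma)$$
is jointly convex for $|\sigma|\le s$ and bounded $X$. The set $\mathcal K$ is the projection of the set where this function is nonpositive, so it is convex. ■

### A.9. Proof of Theorem 3.2 (Sharpness)

**Coherence.** By Lemma 5.1, the positive multiples of elements of $\mathcal K$ form a convex cone. This cone is law-invariant and closed under increasing the stream. It contains every positive constant. It contains no stream $X\le0$, since $\ell(0)=1$. Hence (3) lies between the essential infimum and supremum of $X$, and it defines an LCRM.

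**Stationary policies.** Let $m<\eta_n(X^\pi)$. For some $\lambda$ and $\sigma$, the normalized $\gamma_\sigma$-discounted cost $\ell(\lambda(m-r))$ of $\pi$ is at most $\frac12-A\sigma^2$. Some deterministic stationary policy minimizes this cost, and so has value at least $m$. There are finitely many such policies, so one of them is optimal.

**Tail order.** For $B\subseteq\Omega\times\mathbb N$, put $p_\sigma=(1-\gamma_\sigma)\sum_t\gamma_\sigma^t\mathbb P(B_t)$. The stream $\lambda(-\mathbf 1_B-m)$ takes a value $u$ off $B$ and a value $-v$ on $B$, with $u+v=\lambda$. Therefore $c(B)$ is the infimum of $u/(u+v)$ over $u+v>0$ and $|\sigma|\le s$, subject to
$$(1-p_\sigma)\ell(-u)+p_\sigma\ell(v)+A\sigma^2\le\tfrac12.\tag{10}$$

Let $\Pi(p_0)$ be the same infimum with $\sigma=0$. For $0<p_0<\frac14$, the pair $u=\log4$, $v=\chi(\log(1/(4p_0)))$ is feasible. Hence
$$c(B)\le\Pi(p_0)=O(\log^{-n}(1/p_0)),\qquad\Pi(p_0)<1.$$
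Since $c(B)\le1$ always, $\eta_n$ has tail order $n$ with $w_t=(1-\gamma_0)\gamma_0^t$.

**The measure is not reward-based.** We first show that
$$0<p_0<\tfrac14\quad\text{and}\quad\frac{dp_\sigma}{d\sigma}\Big|_{\sigma=0}\ne0\qquad\Longrightarrow\qquad c(B)<\Pi(p_0).\tag{11}$$
At $\sigma=0$, constraint (10) gives $u\ge\log\frac32$ and bounds $v$ above. Since $\Pi(p_0)<1$, a minimizing sequence eventually stays in a compact subset of $\{u>0,\,v>0\}$. The infimum is thus attained at such a pair.

For this pair, $\ell(v)>\ell(-u)$, so the left side of (10) has a nonzero derivative in $\sigma$ at zero. A small change of $\sigma$ makes the inequality strict. We can then increase $v$, which proves (11).

For $B=E\times\mathbb N$, the number $p_\sigma=\mathbb P(E)$ does not depend on $\sigma$, so $c(B)=\Pi(\mathbb P(E))$. In particular, $\Pi$ is nondecreasing. If $\eta_n$ were reward-based with discount $\gamma$, every $B$ would therefore satisfy
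$$c(B)=\Pi\Big((1-\gamma)\sum_t\gamma^t\mathbb P(B_t)\Big).$$
Recall that $\gamma_0=1/e$, and apply (11) to two sets:

- For $B=\Omega\times\{t\ge2\}$, we obtain $\Pi(\gamma^2)<\Pi(\gamma_0^2)$, so $\gamma<\gamma_0$.
- For $B=E\times\{0\}$ with $\mathbb P(E)=\frac14$, we obtain $\Pi(\frac{1-\gamma}4)<\Pi(\frac{1-\gamma_0}4)$, so $\gamma>\gamma_0$.

These conclusions contradict each other. ■
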